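# Information Laundering Hides Only the Most Frequent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information laundering protects a private model by placing optimized random kernels before and after it. We ask which part of a hard-label classifier remains undetermined once an adversary has learned the optimally laundered model exactly. For all positive privacy weights, the answer is a partition of the labels into blocks: the adversary recovers the block of every input, but not its label within the block. When both weights are at least 10, we determine the form of this partition at every global optimum of the nonconvex objective. At most one block has more than one label. If it has at least three, it consists of the most frequent classes, and every rarer class is recovered exactly. We give asymptotically matching bounds on the cutoff frequency. For balanced classes, the laundered model either ignores its input or reveals the whole classifier up to one pair of labels.

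## I. Introduction

Suppose that Alice sells access to a classifier $f$ and that Bob, one of her users, wants to copy it. In the information laundering framework of Wang, Xiang, Gao and Ding [1], Alice perturbs each query, evaluates $f$, and perturbs the result. She chooses the two perturbations to minimize a utility loss plus two mutual information penalties. By repeating his queries, Bob can estimate the resulting public model as accurately as he likes. This raises the following question.

*(Q1) What does the optimally laundered model leave undetermined about $f$?*

If only the input or only the output is laundered, the answer is nothing, since $f$ can be read off from the optimality equations in [1]. Joint laundering is different, because it can make distinct classes exactly indistinguishable. The objective then decides for Alice which classes receive this protection.

*(Q2) Which classes does the optimal design hide?*

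One might expect the rare classes, since they contribute least to the average utility. We prove the opposite. A class of frequency $r$ can be served by guessing, which is correct with probability about $r$. It can also be served by occasionally letting its label through, at an information cost of about $\log(1/r)$ on each side. Guessing is the better choice only for frequent classes, so these are the ones that stay hidden.

### A. Related Work

The closest work is [1]. It derives necessary conditions for the joint problem, notes that its algorithm may reach only a local minimum, and treats global optimality for one-sided laundering. It does not ask whether the public model identifies the private one.

Model extraction was studied in [2], and defenses are surveyed in [3]. Wang, Yang and Ding [4] measure a defense by the attacker's statistical risk. They find that independent, identically distributed noise gives little protection, and they construct query-dependent defenses. We know of no earlier description of the global minimizers of the joint laundering objective, or of what those minimizers conceal. Section III-C discusses the related techniques.

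### B. Contributions and Outline

We make three contributions. First, we show that the identifiable part of a classifier is a coarsening of its labels, and we give a procedure that recovers it. Second, for weights of at least 10, we describe this coarsening at every global optimum, for any number of classes and any class frequencies. Third, we locate the cutoff between hidden and exposed classes, and show that sufficiently rare classes can be detected with few queries.

Section II formulates the problem. Section III states the main results, and Section IV applies them to two kinds of classifiers. Section V lists what remains open. The Appendix contains the proofs.

## II. Formulation

### A. Background

Let $\mathcal X$ be a finite alphabet with a strictly positive query distribution $p_X$. Alice's private model is a map $f$ from $\mathcal X$ onto $\mathcal Y=\{1,\dots,N\}$, where $N\ge2$. A kernel $K_1$ turns the query $X$ into $\tilde X\in\mathcal X$. A kernel $K_2$ turns $\tilde Y=f(\tilde X)$ into the response $Y\in\mathcal Y$. The public model $p_K$ is the conditional law of $Y$ given $X$.

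For a deterministic model, the objective of [1] is

$$L(K_1,K_2)=-\mathbb E\log p_K(f(X)\mid X)+\beta_1I(X;\tilde X)+\beta_2I(\tilde Y;Y),\tag{1}$$

where $\beta_1,\beta_2>0$. An *optimal pair* is a global minimizer of (1). One exists by compactness, and the Appendix shows that its public model has positive entries.

**Definition 1 (Blocks).** Labels $y$ and $y'$ belong to the same *block* if $p_K(y\mid x)/p_K(y'\mid x)$ does not depend on $x$. A label is *exposed* if it is alone in its block, and *hidden* otherwise.

### B. Notation

Let $r_z=\mathbb P(f(X)=z)$ and $r(S)=\sum_{z\in S}r_z$. Logarithms are natural, and $D(\cdot,\cdot)$ is the Kullback–Leibler divergence. We write $\beta=\min(\beta_1,\beta_2)$ and, for $\beta>1$,

$$\theta=\frac1{(\beta_1+\beta_2)\log\beta}.$$

## III. What Optimal Laundering Hides

### A. The Identifiable Part of the Model

The first theorem answers (Q1) and justifies the terms in Definition 1.

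**Theorem 1.** *For any $\beta_1,\beta_2>0$, every optimal pair has the following properties.*

1. *Two inputs have the same response distribution if and only if their labels lie in the same block.*
2. *Choose one input $x_i$ for each response distribution and one label $y_j$ from each block. The product $\prod_i p_K(y_{\sigma(i)}\mid x_i)$ has a unique maximizing permutation $\sigma$. For this permutation, $f(x_i)$ lies in the block of $y_{\sigma(i)}$.*
3. *Let $f'$ have the same class frequencies as $f$, with $f'(x)$ in the block of $f(x)$ for every $x$. Then $p_K$ is also an optimally laundered version of $f'$.*

Thus Bob recovers the block of every input by solving an assignment problem, without knowing $p_X$, $\beta_1$ or $\beta_2$. In particular, he recovers $f^{-1}(z)$ for each exposed label $z$. Within a block, he cannot distinguish labelings that have the same class frequencies.

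For comparison, one-sided laundering gives $p_K(y\mid x)\propto p_Y(y)\exp(c_x\mathbf 1_{y=f(x)})$ with $c_x>0$ [1, Corollaries 1 and 3]. There, $f(x)$ is the unique maximizer of $p_K(y\mid x)/p_Y(y)$.

### B. The Optimal Solution

Our main theorem answers (Q2).

**Theorem 2.** *Let $\beta_1,\beta_2\ge10$. Fix any optimal pair, and let $S$ be its set of hidden labels.*

1. *$S$ is empty or is a single block.*
2. *All labels with $r_z>\theta$ lie in one block.*
3. *Suppose that $|S|\ge3$, or that $|S|=2$ and $\max_zr_z>\theta$. Let $r_*=\min_{y\in S}r_y$. Then every exposed label $z$ satisfies $r_z<r_*$ and $r_z\le\theta$. Moreover,*

$$r(S)\le(1+4/\beta)(\beta_1+\beta_2)\,r_*\log(1/r_*).\tag{2}$$

The next theorem describes the mechanism. We discard values of $\tilde Y$ that have probability zero, and identify values that give the same conditional law of $(f(X),Y)$.

**Theorem 3.** *Under the hypotheses of Theorem 2(3), $\tilde Y$ takes exactly $N-|S|+1$ values. One of them has probability at least $30/31$. The others are flags, one for each exposed label $z$. Given the flag of $z$, at least one of the events $f(X)=z$ and $Y=z$ has probability above $0.94$. Furthermore, for exposed $z$,*

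$$p_K(z\mid x)\ge\frac1{2(\beta_1+\beta_2)\log(1/r_z)}\ \text{ if }f(x)=z,\qquad p_K(z\mid x)\le\frac{3r_z}{r(S)}\ \text{ otherwise.}\tag{3}$$

If $12(\beta_1+\beta_2)r_z\log(1/r_z)\le r(S)$, the two bounds in (3) differ by a factor of at least two. By the Chernoff bound, $O((\beta_1+\beta_2)\log(1/r_z)\log(1/\eta))$ repetitions of a query then decide whether $f(x)=z$, with error probability at most $\eta$.

The proofs proceed as follows. We first allow arbitrarily many internal symbols. No new symbol can then improve the optimum, and this gives a global inequality. The inequality forces the flag structure, and all labels without a flag turn out to be merged exactly. If a flagged label were at least as frequent as an unflagged one, a copy of its flag for the latter would violate the inequality. Finally, a count of the flags returns us to the $N$ symbols that Alice actually has.

### C. Further Discussions on Related Work

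**Rate-distortion: discarding instead of exposing rare letters.** Under Hamming distortion, the optimal test channel stops reproducing the least probable letters as the rate decreases [5]. Theorem 2 gives the reverse order.

**Information bottleneck: relevant information instead of agreement.** Classes separate through phase transitions in the information bottleneck [6], and its double-sided version also optimizes two channels [7]. Those objectives reward mutual information. The first term of (1) instead rewards the logarithm of each class's probability of a correct answer.

**Common information: a fixed instead of an optimized joint law.** Testing whether a new auxiliary symbol improves an objective is the standard convex-envelope method, used for common information by Witsenhausen [8]. Decompositions into one peaked symbol per letter and one flat symbol go back to his treatment of symmetric sources. Maximizers with one large coordinate are also familiar from the Curie–Weiss–Potts model [9]. Here the source has no symmetry, and the main task is to decide which letters receive a peaked symbol.

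**Minimality attacks: inferring data instead of a model.** The idea that an adversary can exploit the optimality of a privacy mechanism appears in [10], for anonymized tables. Theorem 1 applies it to a laundered model.

## IV. Special Cases: Balanced and Long-Tailed Classifiers

**Corollary 1.** *Let $\beta\ge10$, and suppose that there are $N\ge3$ equally frequent classes. Every optimally laundered model either ignores its input or exposes all but at most two labels. The first alternative holds if $N<(\beta_1+\beta_2)\log\beta$. The second holds if $N>(1+4/\beta)(\beta_1+\beta_2)\log N$.*

For example, take $\beta_1=\beta_2=20$. With at most 119 classes, the optimal service is useless. With at least 269 classes, it determines Alice's classifier up to one pair of labels.

**Corollary 2.** *Consider a sequence of problems with $\beta_1=\beta_2=\beta\to\infty$. Suppose that at least two labels have frequency above $\theta=1/(2\beta\log\beta)$, and that such labels have total frequency $1-o(1)$. Fix $\eta\in(0,1)$. Eventually, every optimal pair hides all labels with $r_z>\theta$ and exposes all labels with $r_z\le(1-\eta)\theta$.*

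For Zipf frequencies $r_z\propto z^{-s}$ with $s>1$, this hides the first $(1+o(1))(2\beta\log\beta/\zeta(s))^{1/s}$ classes, provided that there are that many. The rest of the tail is exposed, however long it is.

## V. Conclusion and Further Remarks

Joint laundering can conceal part of a classifier permanently, which one-sided laundering cannot. For weights of at least 10, the concealed part is a single group of classes. Apart from a possible exceptional pair, these are the most frequent ones. An owner whose model is valuable for its rare classes should therefore not rely on (1) to keep them secret.

Three questions remain open. First, we have not proved Theorem 2 when a weight is below 10, and we have not optimized that constant. Second, when every class has frequency at most $\theta$, our argument allows a hidden pair that is not the most frequent pair. This is because $N$ flags and one further symbol do not fit into $N$ symbols, and we do not determine whether the exception occurs. Third, our results concern deterministic classifiers, and stochastic models need a separate analysis.

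**Appendix.** Appendix A derives the optimality conditions, and Appendix B proves Theorem 1. Appendices C and D analyze the symbols and the labels, respectively. Appendix E proves the remaining results.

## Appendix

### A. Reduction and optimality conditions

A *design* is a Markov chain $Z\to W\to Y$ with $Z\sim r$, $Y\in\mathcal Y$, and finitely many values of $W$, called *symbols*. With $K(y\mid z)=\mathbb P(Y=y\mid Z=z)$, its cost is

$$-\sum_zr_z\log K(z\mid z)+\beta_1I(Z;W)+\beta_2I(W;Y).\tag{4}$$

Define

$$\mu_z(w)=\mathbb P(Z=z\mid W=w),\qquad\nu_z(w)=\mathbb P(Y=z\mid W=w),\qquad q_z=\mathbb P(Y=z).$$

We discard symbols of probability zero and identify symbols with the same $(\mu,\nu)$. This changes neither $K$ nor (4).

**Lemma 1.** *With $Z=f(X)$ and $W=\tilde Y$, optimal pairs induce exactly the minimizers of (4) among designs with at most $N$ symbols. For an optimal pair, $p_K(y\mid x)=K(y\mid f(x))$.*

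*Proof.* By Jensen's inequality and $I(X;\tilde X)\ge I(Z;W)+I(X;W\mid Z)$, the value (1) is at least (4) plus $\beta_1I(X;W\mid Z)$. Conversely, any design with at most $N$ symbols can be realized at the same cost: draw $W\in\mathcal Y$ given $f(X)$, and let $\tilde X$ be a fixed element of $f^{-1}(W)$. Hence the minima agree, and $I(X;W\mid Z)=0$ at an optimal pair. ∎

A minimizer of (4) with no limit on the number of symbols also exists, and we call it a *free optimum*. Indeed, the cost depends only on the means of $\mu$, $\nu$, the products $\mu_z\nu_z$, and the entropies of $\mu$ and $\nu$. Carathéodory's theorem therefore reduces the problem to a compact one.

Now consider a minimizer among designs with at most $M$ symbols. Its cost is finite, so $K(z\mid z)>0$ and $q_z>0$. All $\mu_z(w)$ and $\nu_z(w)$ are positive too. Otherwise, moving mass $t$ to a zero transition probability would change the cost by $ct\log t+O(t)$ with $c>0$.

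From now on, expectations are over $W$. Put $\varepsilon_i=1/\beta_i$, $\varepsilon=1/\beta$, and

$$\lambda_z=\frac1{K(z\mid z)},\quad a_z=\frac{\mu_z}{r_z},\quad b_z=\frac{\nu_z}{q_z},\quad u_z=\frac{\lambda_z\mu_z}{\beta_2},\quad v_z=\frac{\lambda_z\nu_z}{\beta_1}.$$

Then

$$\mathbb Ea_z=\mathbb Eb_z=1,\qquad K(y\mid z)=q_y\mathbb E[a_zb_y],\qquad\mathbb E[a_zv_z]=\varepsilon_1.\tag{5}$$

Differentiating (4) in the two transition kernels gives the label-level form of [1, Corollary 2]:

$$\mu_z=\rho_ze^{v_z-g},\qquad\nu_z=q_ze^{u_z-h}.\tag{6}$$

Here the $\rho_z$ are positive constants, and

$$g(w)=\frac{\beta_2}{\beta_1}D(\nu(w),q)\ge0,\qquad h(w)=\log\sum_zq_ze^{u_z(w)}\ge0.$$

With $\alpha_z=\lambda_z\rho_z/\beta_2$ and $\gamma_z=\lambda_zq_z/\beta_1$, equation (6) becomes

$$u_z=\alpha_ze^{v_z-g},\qquad v_z=\gamma_ze^{u_z-h}.\tag{7}$$

Substituting (6) into $g$, and using (5), we obtain

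$$\Xi:=\sum_z\lambda_z\mu_z\nu_z=\beta_1g+\beta_2h,\qquad\mathbb E\,\Xi=1.\tag{8}$$

For probability vectors $\mu',\nu'$ on $\mathcal Y$, define

$$\Phi(\mu',\nu')=\sum_z\lambda_z\mu'_z\nu'_z-\beta_1\sum_z\mu'_z\log\frac{\mu'_z}{\rho_z}-\beta_2D(\nu',q).$$

By (6) and (8), for the pair $(\mu,\nu)$ of any symbol,

$$\Phi(\mu',\nu')=\sum_z\lambda_z(\mu'_z-\mu_z)(\nu'_z-\nu_z)-\beta_1D(\mu',\mu)-\beta_2D(\nu',\nu).\tag{9}$$

In particular, $\Phi$ vanishes at every symbol. We call the minimizer *stable* if $\Phi\le0$ everywhere.

**Lemma 2.** *A minimizer that uses fewer than its $M$ permitted symbols is stable. In particular, every free optimum is stable.*

*Proof.* Send class $z$ to a new symbol with probability $t\mu'_z/r_z$, and scale down its other transitions proportionally. Give the new symbol the output law $\nu'$. The derivative of (4) at $t=0$ is

$$1-\sum_z\lambda_z\mu'_z\nu'_z+\beta_1D(\mu',r)+\beta_2D(\nu',q)-\beta_1\sum_z\mu'_z\,\mathbb E[a_z(\log a_z+g)].$$

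By (5) and (6), the last expectation equals $\log(\rho_z/r_z)+\varepsilon_1$. The derivative is therefore $-\Phi(\mu',\nu')$, and it must be nonnegative. ∎

### B. Proof of Theorem 1

On $\{a\ge0:\mathbb Ea=1\}$, consider the strictly convex function

$$F_z(a)=-\log\mathbb E[ab_z]+\beta_1\mathbb E[a(\log a+g)].$$

By (6), its unique minimizer is $a_z$. Thus $b_z=b_y$ implies $a_z=a_y$.

Conversely, suppose that $a_z=a_y$. Then $v_z-v_y$ is constant by (6), and the constant is zero by (5). Since $b_z=v_z/\mathbb Ev_z$, we get $b_z=b_y$, and hence $u_z=u_y$. Call such labels *equivalent*. Taking means of $u$ and $v$ shows that equivalent labels satisfy

$$u_z=u_y,\qquad v_z=v_y,\qquad q_z/r_z=q_y/r_y.\tag{10}$$

By (5), they have equal rows and proportional columns in $K$.

Let $z_1,\dots,z_k$ be pairwise inequivalent, and let $\sigma$ be a permutation other than the identity. Then $\sum_iF_{z_i}(a_{z_i})<\sum_iF_{z_i}(a_{z_{\sigma(i)}})$. The terms $\beta_1\mathbb E[a(\log a+g)]$ cancel, leaving

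$$\prod_iK(z_i\mid z_i)>\prod_iK(z_i\mid z_{\sigma(i)}).$$

For $k=2$, this shows that inequivalent labels have distinct rows and nonproportional columns. The equivalence classes are therefore the blocks, and parts 1 and 2 follow.

For part 3, the classifiers $f$ and $f'$ give the same problem (4). Also, $K(\cdot\mid f'(x))=K(\cdot\mid f(x))$ for every $x$. Lemma 1 completes the proof. ∎

### C. The symbols of a stable design

In Appendices C and D, the design is stable and $\varepsilon\le0.1$.

**Lemma 3.** *Every label satisfies*

$$\lambda_zr_z\le1,\qquad e^{-\varepsilon_1}\le\frac{\rho_z}{r_z}=\frac{\alpha_z}{\mathbb Eu_z}\le e^{\varepsilon_1},\qquad\alpha_z\le\varepsilon_2e^\varepsilon,\qquad\gamma_z\le\varepsilon_1e^\varepsilon.\tag{11}$$

*At each symbol, a label is either* low*, meaning $u_z,v_z<0.13$, or* high*, meaning $u_z,v_z>3.4$. At most one label is high at any symbol.*

*Proof.* By (8), we have $\mathbb Eg\le\varepsilon_1$, $\mathbb Eh\le\varepsilon_2$ and $\mathbb E(g+h)\le\varepsilon$. Applying Jensen's inequality to $\mathbb Ee^{u_z-h}=1$ gives $\mathbb Eu_z\le\varepsilon_2$, that is, $\lambda_zr_z\le1$. Jensen's inequality also gives

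$$r_z/\rho_z=\mathbb Ee^{v_z-g}\ge e^{-\varepsilon_1},\qquad\rho_z/r_z\ge\mathbb E[a_ze^{-v_z}]\ge e^{-\varepsilon_1}.$$

The bound on $\alpha_z$ follows. Tilting by $e^{v_z}$ increases the mean of $v_z$, so

$$\varepsilon_1=\frac{\mathbb E[v_ze^{v_z-g}]}{\mathbb Ee^{v_z-g}}\ge\frac{\mathbb E[v_ze^{-g}]}{\mathbb Ee^{-g}}\ge\gamma_z\mathbb Ee^{-g-h}\ge\gamma_ze^{-\varepsilon}.$$

This proves (11). Since $e^\varepsilon<1.11$, we have $\alpha_z,\gamma_z\le0.111$.

Now $0.111e^t<t$ on $[0.13,3.4]$. By (7), if one of $u_z,v_z$ is at most $3.4$, then so is the other. Their maximum $t$ then satisfies $t\le0.111e^t$, so $t<0.13$.

Suppose that $z$ and $y$ are both high at one symbol. In (9), transfer mass $t\beta_2$ from $y$ to $z$ in $\mu$, and mass $t\beta_1$ in $\nu$. This gives

$$\Phi=t^2\beta_1\beta_2\sum_{j\in\{z,y\}}\lambda_j\Big(1-\frac1{2u_j}-\frac1{2v_j}\Big)+o(t^2),$$

which is positive for small $t$ and contradicts stability. ∎

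Since $e^{0.13}<1.14$, a label that is low at a symbol satisfies there

$$u_z\le1.3\varepsilon_2,\qquad a_z=u_z/\mathbb Eu_z\le1.27,\qquad b_z\le1.14.\tag{12}$$

A symbol is a *flag of $z$* if $z$ is high at it, and is *neutral* if no label is high. At a flag of $z$, we abbreviate

$$m=\mu_z,\quad n=\nu_z,\quad u=u_z,\quad v=v_z,\quad\xi=\lambda_zmn=\beta_1mv=\beta_2nu.$$

Since $r_z/m=\mathbb Eu_z/u$ and $q_z/n=\gamma_z/v$, we have

$$r_z\le0.033m,\qquad q_z\le0.033n.\tag{13}$$

**Lemma 4.** *At every flag of $z$, the following hold.*

1. *$r_z\le\theta$.*
2. *Either $m>0.94$ and $u(1-m)\le0.18$, or $n>0.94$ and $v(1-n)\le0.18$. In both cases, $uv(1-m)(1-n)\le0.63$.*
3. *$\beta_1m\ge0.94\beta$ and $\beta_2n\ge0.94\beta$.*
4. *$\xi\ge\max\{31,\ 0.47\beta\log(1/r_z)\}$ and $\lambda_z\le2(\beta_1+\beta_2)\log(1/r_z)$.*

*Proof.* Put $G=-\log(1-m)$ and $H=-\log(1-n)$. Summing (6) over the other labels gives

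$$1-m\ge e^{-g-\varepsilon}(1-r_z),\qquad1-n\ge e^{-h}(1-q_z).\tag{14}$$

Together with (7), (11) and (13), this yields

$$u\le1.27\varepsilon e^{v-G},\qquad v\le1.27\varepsilon e^{u-H}.\tag{15}$$

Since $u,v>3.4$, both $v-G$ and $u-H$ are at least $\max(3.28,\log\beta)$.

In (9), take $\mu'$ and $\nu'$ to be $\mu$ and $\nu$ conditioned on the label being different from $z$. The other labels contribute nonnegative products, so stability gives

$$\xi\le\beta_1G+\beta_2H,\qquad\text{equivalently}\qquad\frac G{mv}+\frac H{nu}\ge1.\tag{16}$$

Consequently,

$$1/r_z\ge\lambda_z\ge\lambda_z(m+n-mn)=\beta_1v+\beta_2u-\xi\ge(\beta_1+\beta_2)\log\beta,$$

which is part 1.

Relations (15) and (16) are symmetric under exchanging $(m,v,G,\beta_1)$ with $(n,u,H,\beta_2)$. For parts 2 and 3, we may therefore assume that $G/m\ge v/2$.

Let $\psi(t)=t/(e^t-1)$, so that $G/m=G+\psi(G)$. The function $\psi$ decreases, while $t+\psi(t)$ and $t+2\psi(t)$ increase. From $G+2\psi(G)\ge v-G\ge3.28$ we obtain $G>2.9$. Hence $m>0.94$ and $\psi(G)<0.17$. With (15), this gives

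$$v(1-m)\le2\psi(G)\le0.34,\qquad u(1-m)\le0.127e^{v-2G}\le0.18e^{v-2G/m}\le0.18.$$

If $G/m\ge0.6v$, then $uv(1-m)\le0.18ve^{-v/5}<0.34$. Otherwise (16) gives $H/n\ge0.4u>1.36$. In that case $H>0.6$, and $u(1-n)\le2.5\psi(H)\le1.83$. As $0.34\cdot1.83<0.63$, part 2 follows.

By (16),

$$\beta_2H\ge\beta_1\big(v-G-v(1-m)\big)\ge2.9\beta_1.$$

Concavity of $1-e^{-2.9t}$ then gives $n\ge0.94\min(1,\beta_1/\beta_2)$. Together with $m>0.94$, this proves part 3.

Part 3 implies $\xi\ge0.47\beta(u+v)>31$. By (6), (7) and (11), we have $e^u\ge v/\gamma_z\ge3\beta_1$ and $e^v\ge m/(1.11r_z)$. Hence $u+v\ge\log(1/r_z)$. Finally, evaluating $\Phi$ at the point masses on $z$ gives

$$\lambda_z\le\beta_1\log(1/\rho_z)+\beta_2\log(1/q_z),\tag{17}$$

which holds for every label. Here $\rho_z\ge r_z/1.11\ge r_z^2$ and $q_z\ge r_z/\lambda_z\ge r_z^2$. This proves part 4. ∎

Let $P$ be the total probability of the flags. By (8) and Lemma 4(4), $P\le1/31$. In particular, a neutral symbol exists.

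**Lemma 5.** *There is exactly one neutral symbol, and each label has at most one flag.*

*Proof.* Take two distinct symbols, and write $\Delta$ for differences between them. Taking logarithms in (6) gives

$$J:=\sum_y\lambda_y\Delta\mu_y\Delta\nu_y=\beta_1\sum_y\Delta\mu_y\Delta\log\mu_y=\beta_2\sum_y\Delta\nu_y\Delta\log\nu_y>0.$$

For positive numbers, $(s-t)^2\le\max(s,t)(s-t)\log(s/t)$. A label $y$ that is low at both symbols therefore satisfies

$$\lambda_y|\Delta\mu_y\Delta\nu_y|\le\frac{0.13}2\big(\beta_1\Delta\mu_y\Delta\log\mu_y+\beta_2\Delta\nu_y\Delta\log\nu_y\big).$$

Such labels contribute at most $0.13J$ in total, so the two symbols cannot both be neutral.

Suppose that both are flags of $z$. Then $0.87J\le\lambda_z\Delta m\Delta n$. Order them so that $\Delta m,\Delta n>0$, and let $m,n,u,v$ refer to the flag with the smaller values. Put $s=\Delta\log\frac m{1-m}$ and $t=\Delta\log\frac n{1-n}$. Data processing for the symmetrized divergence gives $J\ge\beta_1s\Delta m$ and $J\ge\beta_2t\Delta n$. Thus

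$$0.87s\le v\Delta n/n,\qquad0.87t\le u\Delta m/m.\tag{18}$$

By symmetry, assume the first alternative of Lemma 4(2). Since $\Delta m\le1-m$, we get $t<0.221$. Therefore

$$\Delta n\le n(1-n)(e^t-1)\le1.12\,n(1-n)t.$$

Also $\Delta m\le m(1-m)s$, because $m>1/2$. Multiplying the inequalities in (18) gives $0.87^2\le1.12\cdot0.63$, which is false. ∎

### D. The labels of a stable design

**Lemma 6.** *All unflagged labels have the same functions $u$ and $v$. If $y$ is unflagged and $z$ is flagged, then $\delta:=\gamma_y-\gamma_z$ is positive, and $\log(\alpha_z/\alpha_y)\le2\delta$. At every symbol other than the flag of $z$, we have $u_z\le(1+2.3\delta)u_y$.*

*Proof.* Fix $\alpha,\gamma\in(0,0.111]$. At each symbol, the equations

$$\bar u=\alpha e^{\bar v-g},\qquad\bar v=\gamma e^{\bar u-h}$$

have a unique solution in $[0,0.13]^2$, by contraction. Put $A=e^{\bar v-g}$, $B=e^{\bar u-h}$ and $c=1/(1-\bar u\bar v)$. Implicit differentiation gives

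$$\partial_\alpha\bar u=Ac,\quad\partial_\gamma\bar u=\alpha ABc,\quad\partial_\alpha\bar v=\gamma ABc,\quad\partial_\gamma\bar v=Bc.$$

Define $U(\alpha,\gamma)=\mathbb EB$ and $V(\alpha,\gamma)=\mathbb E[A(\bar v-\varepsilon_1)]$. We have $A,B\le1.14$, $1\le c\le1.02$, and $\mathbb E[AB]\ge e^{-\varepsilon}$. Hence

$$\begin{aligned}
\partial_\alpha U&=\mathbb E[ABc]\ge0.9,&\alpha^{-1}\partial_\gamma U&=\mathbb E[AB^2c]\in(0,1.52],\\
\gamma^{-1}\partial_\alpha V&=\mathbb E[A^2Bc(1+\bar v-\varepsilon_1)]\in(0,1.8],\quad&\partial_\gamma V&=\mathbb E[ABc(1+\bar v-\varepsilon_1)]\ge0.8.
\end{aligned}$$

Let $y$ be unflagged. By (5), $U(\alpha_y,\gamma_y)=1$ and $V(\alpha_y,\gamma_y)=0$. For any other label $z$, set

$$s_1=1-U(\alpha_z,\gamma_z),\qquad s_2=-V(\alpha_z,\gamma_z),\qquad\delta'=\alpha_y-\alpha_z,\qquad\delta=\gamma_y-\gamma_z.$$

Change one coordinate at a time, passing through $(\alpha_z,\gamma_y)$ for $U$ and through $(\alpha_y,\gamma_z)$ for $V$. The mean value theorem gives

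$$s_1=k_1\delta'+k_2\alpha_z\delta,\qquad s_2=k_3\gamma_z\delta'+k_4\delta,\tag{19}$$

where $k_1\ge0.9$, $0<k_2\le1.52$, $0<k_3\le1.8$ and $k_4\ge0.8$. The determinant $k_1k_4-k_2k_3\alpha_z\gamma_z$ is positive. If $z$ is unflagged, then $s_1=s_2=0$, so $\delta=\delta'=0$. This proves the first assertion.

Now let $z$ have a flag of probability $\pi$. By Lemma 5, its actual values $(u,v)$ differ from the low solution $(\bar u,\bar v)$ only at that flag. Hence

$$s_1=\frac{\pi(v-\bar v)}{\gamma_z}>0,\qquad s_2=\frac{\pi[u(v-\varepsilon_1)-\bar u(\bar v-\varepsilon_1)]}{\alpha_z}\ge\frac{3\pi v}{\alpha_z}\ge27\gamma_zs_1.$$

Thus $k_1s_2-k_3\gamma_zs_1>0$, and (19) gives $\delta>0$.

The first equation of (19) gives $\alpha_y\ge(1-1.7\delta)\alpha_z$. Since $\delta\le0.111$, this implies $\log(\alpha_z/\alpha_y)\le2\delta$. Finally, $\bar u$ increases in both parameters, and $\partial\log\bar u/\partial\log\alpha\le1.02$. Away from the flag of $z$, it follows that $u_z\le e^{2.04\delta}u_y\le(1+2.3\delta)u_y$. ∎

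**Lemma 7.** *Every flagged label is strictly rarer than every unflagged label.*

*Proof.* Let $z$ be a most frequent flagged label, and let $y$ be unflagged. Take $\delta$ from Lemma 6, and let $m,n,u,v,\xi$ refer to the flag of $z$.

We first show that

$$\mathbb Eu_z\le(1+3P\delta)\,\mathbb Eu_y.\tag{20}$$

Define

$$\omega=e^{-h}\,\frac{e^{u_z}-e^{u_y}}{u_z-u_y},$$

extended by continuity where $u_z=u_y$. Then $\mathbb E[\omega(u_z-u_y)]=\mathbb Eb_z-\mathbb Eb_y=0$. Let $\omega_0$ be the value of $\omega$ at the neutral symbol. We obtain

$$\mathbb E(u_z-u_y)=\mathbb E\big[(1-\omega/\omega_0)(u_z-u_y)\big].$$

There are three kinds of symbol on the right side.

- The neutral symbol contributes zero. There $h\le1.3\varepsilon_2$ by (12), so $e^{-1.3\varepsilon_2}\le\omega_0\le1.14$.
- At the flag of $z$, Lemma 4(3) gives $\omega\ge0.96b_z/u=0.96\beta_2n/(\beta_1\gamma_zm)>8$. Since $u_z>u_y$ there, its contribution is negative.
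- At any other flag, (13), (14) and Lemma 4(3), applied to that flag, give $h\ge0.967\cdot9.4\,\varepsilon_2>9\varepsilon_2$. Hence $0<\omega\le e^{1.3\varepsilon_2-h}<\omega_0$. By Lemma 6 and (12), the integrand is at most $2.3\delta u_y\le3\delta\,\mathbb Eu_y$.

Summing these contributions proves (20).

Next, the choice of $z$, together with (8) and Lemma 4(4), gives

$$P\le\frac1{0.47\beta\log(1/r_z)},\qquad\frac u{\beta_1}\le\frac{\lambda_z}{\beta_1\beta_2}\le\frac{4\log(1/r_z)}\beta.$$

Therefore

$$Pu/\beta_1\le0.086.\tag{21}$$

Suppose for a contradiction that $r_z\ge r_y$, and put $\tau=\lambda_y/\lambda_z$. Since $r_z/r_y=\tau\,\mathbb Eu_z/\mathbb Eu_y$, inequality (20) gives $\log\tau\ge-3P\delta$. In particular, $\tau>0.98$.

Let $m_0,n_0$ be the values of $\mu_y,\nu_y$ at the flag of $z$. Then $m_0/m=u_y/(\tau u)\le0.04$, and likewise $n_0/n\le0.04$.

Form $(\mu',\nu')$ from this flag by exchanging the coordinates $z$ and $y$ in both vectors. The entropies are unchanged, and $\Phi$ vanishes at the flag. Hence

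$$\Phi(\mu',\nu')=(\lambda_y-\lambda_z)(mn-m_0n_0)+\beta_1(m-m_0)\log\frac{\rho_y}{\rho_z}+\beta_2(n-n_0)\log\frac{q_y}{q_z}.$$

We have $\rho_y/\rho_z=\alpha_y/(\tau\alpha_z)$, $q_y/q_z=\gamma_y/(\tau\gamma_z)$ and $\tau-1\ge\log\tau$. Thus

$$\Phi(\mu',\nu')\ge Q\log\tau+\beta_1(m-m_0)\log\frac{\alpha_y}{\alpha_z}+\beta_2(n-n_0)\log\frac{\gamma_y}{\gamma_z},$$

where

$$Q=\lambda_z(mn-m_0n_0)-\beta_1(m-m_0)-\beta_2(n-n_0).$$

Here $0<\xi(1-0.04^2-1/u-1/v)\le Q\le\xi=\beta_2nu$. Also $\log(\gamma_y/\gamma_z)\ge\delta/\gamma_y\ge0.9\beta_1\delta$. Using Lemma 6, Lemma 4(3) and (21), we conclude that

$$\Phi(\mu',\nu')\ge\beta_1\beta_2n\delta\Big(0.86-\frac2{\beta_2n}-\frac{3Pu}{\beta_1}\Big)\ge\beta_1\beta_2n\delta\,(0.86-0.22-0.26)>0.$$

This contradicts stability. ∎

### E. Proofs of the remaining results

**Lemma 8.** *Let $\beta\ge10$. The design induced by an optimal pair is stable if $\max_zr_z>\theta$, or if it has at most $N-2$ blocks.*

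*Proof.* Suppose that $\max_zr_z>\theta$. By Lemmas 2, 4(1) and 5, a free optimum has at most $N-1$ flags, and so at most $N$ symbols. Every minimizer with at most $N$ symbols is then a free optimum, and is stable.

Suppose instead that there are $k\le N-2$ blocks. Consider problem (4) with the blocks $C$ as labels and with frequencies $r(C)$. Any design for that problem lifts to a design for $r$: replace $Z$ by its block, and split an output block $C$ into its labels with probabilities $r_y/r(C)$. Lifting preserves the number of symbols and adds a fixed constant to the cost. By (10) and the equality of the $a_z$ and of the $b_z$ within blocks, our design is such a lift.

By Lemma 5, every free optimum of the block problem has at most $k+1\le N-1$ symbols, so its lift is admissible. Our design is optimal, and must therefore itself be the lift of a free optimum. It has at most $N-1$ symbols, and Lemma 2 applies. ∎

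*Proof of Theorem 2.* In a stable design, the unflagged labels lie in one block by Lemma 6. Each flagged label is alone in its block, by (10) and Lemma 3. So if the design is stable and $S$ is nonempty, then $S$ is exactly the set of unflagged labels.

Two blocks with more than one label would leave at most $N-2$ blocks. The design would then be stable by Lemma 8, contradicting the previous paragraph. This proves part 1. Part 2 follows from Lemmas 8 and 4(1).

Under the hypotheses of part 3, the design is stable by Lemma 8. Lemmas 7 and 4(1) give $r_z<r_*$ and $r_z\le\theta$ for $z\notin S$.

To prove (2), let $y\in S$. By (7) and (12), $v_y\le\gamma_ye^{1.3\varepsilon_2}$ at every symbol. Equation (5) then gives $\lambda_yq_y\ge e^{-1.3\varepsilon_2}$, and (11) gives $q_y\ge r_ye^{-1.3\varepsilon_2}$. By (10), $r_y/q_y$ is constant on $S$, so it is at least $r(S)$. Using (17) and (11),

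$$r(S)\le e^{1.3\varepsilon}\lambda_yr_y\le e^{1.3\varepsilon}r_y\big[(\beta_1+\beta_2)\log(1/r_y)+2.3\big].$$

Take $r_y=r_*\le1/2$. Then $2.3\le1.7\varepsilon(\beta_1+\beta_2)\log(1/r_*)$, and $e^{1.3\varepsilon}(1+1.7\varepsilon)\le1+4\varepsilon$. This proves (2). ∎

*Proof of Theorem 3.* The design is stable, and its flagged labels are the exposed ones. Lemmas 4 and 5, with $P\le1/31$, give every assertion except the second inequality of (3).

Let $j\ne z$. At each symbol, at least one of $j$ and $z$ is low. By (5) and (12),

$$K(z\mid j)\le q_z(1.27\,\mathbb Eb_z+1.14\,\mathbb Ea_j)=2.41q_z.$$

Every label $i$ satisfies

$$r_i/q_i=\beta_2\mathbb E[b_iu_i],\qquad\mathbb E[b_i(1-e^{-u_i})]=1-\mathbb Ee^{-h}.$$

For $y\in S$ we have $u_y\le1.07(1-e^{-u_y})$, while $u_z\ge1-e^{-u_z}$. Hence $r(S)\le r_y/q_y\le1.07r_z/q_z$. It follows that $K(z\mid j)\le3r_z/r(S)$. ∎

*Proof of Corollary 1.* If $|S|\ge3$, the strict ordering in Theorem 2(3) forces $S=\mathcal Y$. By Theorem 1(1), the public model then ignores its input. Theorem 2(2) shows that this happens when $1/N>\theta$. Inequality (2) excludes it when $N>(1+4/\beta)(\beta_1+\beta_2)\log N$. ∎

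*Proof of Corollary 2.* By Theorem 2(2), $S$ contains all labels with $r_z>\theta$. Thus $r(S)\to1$, and Theorem 2(3) applies. Suppose that $r_*\le(1-\eta)\theta$ along a subsequence. Since $t\log(1/t)$ increases near zero, the right side of (2) is then at most $1-\eta+o(1)$. This contradicts $r(S)\to1$. ∎
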